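# On the Rate of Consistency of Morphological MAP Filters in Uniform Clutter of Large Squares

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Sidiropoulos, Baras and Berenstein showed that unions of openings are MAP optimal and strongly consistent in clutter that is uniformly distributed over morphologically open images. We ask how much of the picture such clutter hides. We answer this for clutter that is open with respect to a $k\times k$ square, on an $n\times n$ lattice, as $k\to\infty$ with $n\ge k^3$. The uncovered fraction concentrates at $(\kappa+o(1))k^{-2/3}$, where $\kappa=(\pi^2/(24\ln 2))^{1/3}\approx0.840$. We also find the first two terms of the entropy of these images. For a fixed signal model, and particles that wrap around the border, the per-pixel bias of the MAP filter after $M$ frames is $\exp(-(\kappa+o(1))Mk^{-2/3})$, up to a constant factor. Without wrap-around, we prove the corresponding lower bound on the bias.**

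*Keywords*— **Mathematical Morphology, Opening, Root Signals, MAP Estimation, Rate of Consistency, Non-colliding Random Walks**

## I. Introduction

In [1], Sidiropoulos et al. considered a Discrete Random Set (DRS) $X$ on a finite lattice $B$, observed through frames $Y_i=X\cup N_i$. They proved that a union of openings, applied to the intersection of the frames, is a strongly consistent Maximum *A Posteriori* (MAP) estimator. In their principal example the noise is *smooth*: each $N_i$ is uniform over the collection $\Psi(B)$ of all unions of translates of given particles.

Their proof bounds the error probability after $M$ frames by $(1-1/|\Psi(B)|)^M$. This is informative only when $M$ is exponentially large in the number of pixels. The true rate depends on a more basic question: *what fraction of the lattice does a uniformly random open image leave uncovered?*

We answer this for large $k\times k$ squares. If every square were present independently with probability $1/2$, an interior pixel would be uncovered with probability $2^{-k^2}$. The uniform distribution over *images* instead leaves a fraction asymptotic to $\kappa k^{-2/3}$ uncovered. The reason is that most open images consist largely of diagonal bands, barely thick enough to hold a square. The bands are separated by cracks with width of order $k^{1/3}$, which give their edges room to fluctuate. The filter sees the signal through these cracks.

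## II. Background

For noise that is independent from pixel to pixel, the filter and its bias were studied in [2]. For smooth noise, the closest result we know is that of Aaronson, Ellis and Leader [3]. They show that a uniform union of translates of one set, in a finite Abelian group, leaves an expected fraction $q\le1/2$ uncovered. For squares, their bijection also readily gives $q\ge1/(k^2+1)$. Root signals have been counted in one dimension [4], and sumsets in cyclic groups [5]. The case $k=2$ corresponds to maximal independent sets of the square grid, whose entropy has been bounded numerically [6], [7]. We know of no earlier asymptotics in $k$ for the count or the density.

Several of our tools are borrowed. Determinants for non-colliding walks are due to Karlin and McGregor [8]. The balance between an area cost and inverse-square repulsion is familiar from the physics of domain walls [9], [10]. It is treated rigorously in [11] for a fixed number of walks above a wall. Lemma 6 uses a discrete form of IMS localization [12] and standard fermionic occupation operators. In our problem no walks are given in advance, and most of the work lies in extracting them from the image.

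Let $B=\{0,\dots,n-1\}^2$. A *$j$-square* is a translate of $\{0,\dots,j-1\}^2$. From now on, $\Psi(B)$ is the collection of unions of $k$-squares contained in $B$. This is the model of [1], and we call it *confined*. The *periodic* model $\Psi^{per}(B)$ consists of the unions of $k$-squares reduced modulo $n$. The theorems of [1] apply to both.

For $p=(p_1,p_2)$ we use the diagonal coordinates $u=p_1-p_2$, $v=p_1+p_2$, and the norm

$$\|p\|=|u|+|v|=2\max(|p_1|,|p_2|).$$

"Above", "below" and "vertical" refer to $v$. Rows, columns and compass directions refer to the original axes.

Given $N\in\Psi(B)$, let $E_j$ be the set of centers of the $j$-squares contained in $N$. For $1\le j\le k$, it determines $N$. Pixels are *red sites*, and those of $\mathbf Z^2\setminus N$ are *red marks*. Centers of $k$-squares are *blue sites*, and those in $E_k$ are *blue marks*. On each line with integer $u$, the sites of one color are spaced 2 apart. We have:

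- **(M1)** Marks of opposite colors are at distance at least $k+1$.
- **(M2)** A site that is not a mark of its color is within $k-1$ of a mark of the opposite color.
- **(M3)** A site $p$ is a mark if each of the four cones $\pm\Delta v\ge|\Delta u|$, $\pm\Delta u\ge|\Delta v|$ at $p$ contains a mark of its color within distance $k-1$.

The first two follow from the definitions and the openness of $N$. The cones in (M3) are the ordinary quadrants. If $p$ were not a mark, the mark supplied by (M2) would be within $k-1$ of the given mark in its quadrant, contradicting (M1).

## III. Results

*Theorem 1: (Entropy and Density of Smooth Noise)* Let $\kappa=(\pi^2/(24\ln2))^{1/3}$, and let $N$ be uniform over $\Psi$, which is either $\Psi(B)$ or $\Psi^{per}(B)$. As $k\to\infty$, uniformly in $n\ge k^3$,

$$\frac{\ln|\Psi|}{n^2}=\frac{2\ln2}{k}\Big(1-(3\kappa+o(1))k^{-2/3}\Big).$$

Moreover, for each $\epsilon>0$ there is $c_\epsilon>0$ such that, for all large $k$ and all $n\ge k^3$,

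$$Pr\left(\left|\,k^{2/3}\,\frac{|B\setminus N|}{n^2}-\kappa\right|>\epsilon\right)\le\exp(-c_\epsilon n^2k^{-5/3}).$$

*Proof:* There are five steps. We encode an image by contours, show that these typically form stacks of staircases, and bound the weight of a stack. We then construct enough images to match this bound, and compare the two estimates. Until the very end we work in the confined model.

Throughout, $k$ is large and the constants in $O(\cdot)$ are absolute. Put

$$D=\lceil k^{1/4}\rceil,\quad J=\lceil D\ln k\rceil,\quad H=\lceil k^{2/3}\rceil,\quad T=\lceil k^{3/4}\rceil,\quad m=2\lceil k^{1/24}\rceil+1,$$

$$g_0=\frac{2n^2}{kT},\qquad \Lambda_0=\frac{2n^2\ln2}{k},\qquad\Lambda=2n^2k^{-5/3}.$$

Thus $D\ll J\ll H\ll T\ll k$ and $g_0\ln k=o(\Lambda)$. Write $z=|B\setminus N|$ and $a=|E_k|$, and define

$$\mathcal E(\lambda)=\min_{w>0}\Big(\frac{\pi^2}{6w^2}+\lambda w\Big).$$

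At $\lambda=\ln2$ the minimizer is $w=2\kappa$, so $\mathcal E(\ln2)=3\kappa\ln2$ and $\mathcal E'(\ln2)=2\kappa$.

**Step 1: Contours.** Draw a unit cell around each point of $E_j$. Orient the boundary edges with $E_j$ on the left, and join them into closed *contours*, turning left at ambiguous vertices. A *U-turn* is a straight run between two turns of the same sense.

*Lemma 1:* For some $j\in[J,k-J]$, the number $P$ of contour edges satisfies

$$P\le\frac2k(n^2-z-a)+O(g_0\ln k).\tag{1}$$

For every $j$ in this range, each U-turn has at least $J$ steps.

*Proof:* Let $P_j$ be the number of edges at level $j$. The points of $E_{j+1}$ are the vertices surrounded by four cells of $E_j$. At any other vertex, let $\mu$ count the incident cells of $E_j$, $\beta$ the incident boundary edges, and $\alpha$ the incident edges between two cells of $E_j$. Then $2\mu=\beta+2\alpha$. Summing over these vertices,

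$$\sum\mu=4(|E_j|-|E_{j+1}|),\qquad\sum\beta=2P_j,\qquad\sum\alpha\ge P_{j+1}.$$

The last inequality holds because an edge leading to a point of $E_{j+1}$ is counted by $\alpha$. Hence $P_j+P_{j+1}\le4(|E_j|-|E_{j+1}|)$. Telescoping gives $\sum_{j=2}^{k-1}P_j\le2(n^2-z-a)$, and averaging over $[J,k-J]$ gives (1).

Up to rotation, a U-turn of $\ell$ steps borders a maximal run of $\ell$ cells in a row. If these cells are outside $E_j$, then $\ell\ge j$, since the complement of $E_j$ is a union of $j\times j$ blocks.

Otherwise their $j$-squares fill a rectangle in $N$ with $j$ rows and $\ell+j-1$ columns. Red marks adjoin its west side, its east side and, say, its north side. By symmetry, let the west mark be at least as far north as the east mark. Take a $k$-square in $N$ through the pixel in the row of the west mark and the column of the north mark. It lies east of the former and south of the latter. It therefore meets the row of the east mark, and must lie west of that mark. Thus $\ell+j-1\ge k$. □

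Fix such a $j$ for each $N$. A path without U-turns is a *staircase*: a graph $v=\xi(u)$ (type $+$) or $u=\xi(v)$ (type $-$) with increments $\pm1$. The *strips* of type $+$ are the sets $iT\le u\le(i+1)T$, $i\in\mathbf Z$. We state definitions and arguments for type $+$. For type $-$, exchange $u$ and $v$.

A *defect* consists of $D$ consecutive steps, more than $2D/3$ of which have the same direction. Every U-turn contains a defect. A *good piece* is a defect-free contour arc of $T$ steps that crosses a strip of its own type. Its straight runs are shorter than $D$, and

$$|\xi(u)-\xi(u')|\le|u-u'|/3+D.\tag{2}$$

Its *label* consists of its type, its endpoint of smaller $u$, and the side on which $E_j$ lies.

*Lemma 2:* The contours can be partitioned into their good pieces and some number $b$ of *bad pieces*, each of which has at most $4T$ steps and contains a defect. For an absolute constant $c_1>0$,

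$$\sum_{N\in\Psi(B)}2^{-P}e^{c_1Db}\le e^{O(g_0\ln k)}.\tag{3}$$

*Proof:* An arc covered by three defect-free arcs has no straight run of length $3D<J$, so it is a staircase. It follows that good pieces sharing an edge coincide. It also follows that a nonempty arc between consecutive good pieces contains a defect, since otherwise it would consist of good pieces. A contour without good pieces contains a defect because it is closed.

Cut the remaining arcs of length at least $2T$ into parts with lengths in $[2T,4T)$. Each part contains a defect, since otherwise it would contain a good piece. This gives the partition.

Give a path of $i$ steps the weight $2^{-i}$, and consider the possible bad pieces from a fixed vertex. By Hoeffding's inequality, the staircases among them have total weight $O(T^2e^{-D/18})$. A path of given length with $r\ge1$ U-turns is specified by its first step, the sense of its first turn, the starting positions of its U-turns, and its set of turning positions. That set avoids $r(J-1)$ known positions, so these paths weigh at most $8(4T\,2^{1-J})^r$.

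The total weight is therefore at most $e^{-2c_1D}$ for some $c_1>0$. The sum over all *sets* of bad pieces, with an extra factor $e^{c_1D}$ per piece, is at most

$$\exp\big(O(n^2)e^{-c_1D}\big)\le e^{g_0}.$$

There are at most $2g_0$ good pieces and $O(n^2)$ possible labels. So the unordered list of labels can be chosen in $e^{O(g_0\ln k)}$ ways. Each label allows at most $2^T$ shapes, of total weight at most 1. Since $j$ and the pieces determine $N$, (3) follows. □

Call $N$ *typical* if $b\le g_0k^{-1/12}$ and $P\ge(1-k^{-7/12})2n^2/k$. By (1) and (3), for an absolute $c_2>0$,

$$Card\{N\text{ not typical}\}\le\exp(\Lambda_0-c_2\Lambda k^{1/12}).\tag{4}$$

A typical image has $(1+o(1))g_0$ good pieces. By (1), it also has $z+a=O(n^2k^{-7/12})$.

**Step 2: Stacks.** The distance to the nearest red mark is at least $j$ on the cells of $E_j$, and at most $j$ on all other cells. Put $d_{red}=j$ and $d_{blue}=k+1-j$. Using (M1), we obtain:

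- **(M4)** Every contour point is at distance at least $d_\gamma$ from every mark of color $\gamma$.

We give each good piece $\xi$ two *faces*. The blue face is its vertical translate by $d_{blue}$ toward $E_j$. The red face is its translate by $d_{red}$ in the opposite direction. Denote the lower face by $\xi^-$ and the upper face by $\xi^+=\xi^-+k+1$.

*Lemma 3:* (i) Every point of a face is within $O(D)$ of a mark of that face's color.

(ii) A mark between the two faces of a piece is within vertical distance $O(D)$ of one of them.

(iii) There is an absolute integer $C_0$ such that distinct good pieces $\xi,\zeta$ in one strip satisfy either $\zeta^-\ge\xi^+-C_0D$ throughout, or $\xi^-\ge\zeta^+-C_0D$ throughout.

*Proof:* By symmetry, let $E_j$ lie above $\xi$. The cell below a peak of $\xi$ is outside $E_j$, while its north and east neighbors are inside. So the southwest pixel of its $j$-square is red. This pixel is $(u,\xi(u)-j)$.

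Now take a valley between two peaks. Translate so that the $j$-square of the cell above it is $\{0,\dots,j-1\}^2\subseteq N$. In Cartesian coordinates, the two peaks supply red marks $(-1,\alpha)$ and $(\beta,-1)$, with $0\le\alpha,\beta<D$. A $k$-square in $N$ through $(0,\alpha)$ avoids both, so it covers rows $\alpha,\dots,k-1$ of $\{0,\dots,k-1\}^2$. Similarly, one through $(\beta,0)$ covers columns $\beta,\dots,k-1$. The rest lies in the $j$-square.

Hence $\{0,\dots,k-1\}^2\subseteq N$. Its center is a blue mark, at height $k+1-j$ above the valley. Straight runs are shorter than $D$, so (i) follows. Part (ii) follows from (i) and (M1).

For (iii), put $\delta=\zeta^--\xi^-$. Faces of opposite colors are at least $k-O(D)$ apart. If the lower faces have opposite colors, then $|\delta|\ge k-O(D)$, as required. Otherwise $|\delta\pm(k+1)|\ge k-O(D)$. By continuity, either $|\delta|\ge k$ throughout, or $\zeta-\xi=\delta=O(D)$ throughout.

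In the last case, (M4) applied to the red marks under the peaks of $\xi$ gives $\zeta\ge\xi$ at those peaks. Since $\zeta$ is 1-Lipschitz, this also holds between them. Exchanging the roles, the pieces coincide in the middle of the strip. This contradicts Lemma 2. □

Call $\zeta$ the *successor* of $\xi$ if they are good pieces in the same strip and $-C_0D\le\zeta^--\xi^+\le T$ throughout. By Lemma 3, successors and predecessors are unique, and $\xi^+$ and $\zeta^-$ have the same color.

*Lemma 4:* In a typical image, only $O(g_0k^{-1/12})$ good pieces lack a successor.

*Proof:* Take a good piece $\xi$, and measure $u$ from the middle of its strip. Let $\gamma$ be the color of $\xi^+$, and $\gamma'$ the other color. Call $\xi$ *thick* if some $\gamma$-mark $(u_1,v_1)$ has $|u_1|\le T/3$ and $H\le v_1-\xi^+(u_1)\le H+2$.

In that case all $\gamma$-sites within $H/10$ of $(u_1,\xi^+(u_1)+H/2)$ are marks. This follows from (2) and (M3), using the given mark and marks near $\xi^+$ at $u_1$ and $u_1\pm3H$. By Lemma 3(iii), each mark arises in this way from $O(1)$ pieces. At most $O(kn)$ of the red marks involved lie outside $B$. So the number of thick pieces is

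$$O\big((z+a+kn)/H^2\big)=O(g_0k^{-1/6}).$$

Suppose $\xi$ is not thick. For an integer coordinate line $u=u_1$ with $|u_1|\le T/3$, take a $\gamma$-site $p$ on it, between $H$ and $H+2$ above $\xi^+$. By (M2) there is a $\gamma'$-mark $r=(u_r,v_r)$ with $\|r-p\|<k$. For every $u$ in the strip between $u_1$ and $u_r$, Lemma 3(i) and (2) give

$$k-O(D)\le\|r-(u,\xi^+(u))\|\le k+H-\tfrac23|u-u_1|+O(D).$$

Hence $|u_r-u_1|\le2H$. Also $v_r>\xi^+(u_1)$, since otherwise $\|r-p\|\ge k+H-O(D)$. Taking $u=u_1$ in the display, we conclude that

$$\text{for }|u|\le T/3,\text{ the point }(u,\xi^+(u)+k)\text{ is within }O(H)\text{ of a }\gamma'\text{-mark.}\tag{5}$$

Take such a mark $r$ for $u=0$, and consider the vertical segment from $\xi^+$ up to $r$. The distance to the red marks is less than $j$ at one end and greater than $j$ at the other. So the segment meets a contour, at a point $p'$. By (M4) and (5), $p'$ lies $d_\gamma+O(H)$ above $\xi^+$. There are three cases.

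*The point $p'$ lies on a bad piece.* A bad piece meets $O(1)$ strips. By Lemma 3(iii), it arises in this way from $O(1)$ pieces $\xi$. This case accounts for $O(b)$ pieces.

*The point $p'$ lies on a good piece of type $-$.* Then, for some $s=\pm1$, there is a $\gamma$-mark within $O(D)$ of $p'+(sd_\gamma,0)$ and a $\gamma'$-mark within $O(D)$ of $p'-(sd_{\gamma'},0)$. If $d_{\gamma'}\ge k/2$, compare the second with a $\gamma$-mark near $\xi^+$ at $u=-sT/4$. Otherwise, compare the first with the $\gamma'$-mark given by (5) at $u=sT/4$. By (2), in either case the distance is at most

$$d_\gamma+d_{\gamma'}-T/4+T/12+O(H)<k.$$

This contradicts (M1), so the case does not occur.

*The point $p'$ lies on a good piece $\zeta$ of type $+$.* This piece is in the same strip. By (M4), it passes at least $J-O(D)$ above $\xi^+$, so $\zeta^-\ge\xi^+-C_0D$. The mark $r$ lies above $\zeta$, so Lemma 3(ii) gives $v_r\ge\zeta^+(u_r)-O(D)$. Therefore $\zeta^-(u_r)-\xi^+(u_r)\le O(H)$. By (2), $\zeta$ is the successor of $\xi$. □

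Let $\zeta$ be the successor of $\xi$, and put $\Delta=\zeta^--\xi^+$. Let $I$ be the set of integer coordinates $u$ in the strip at distance at least $4H$ from its ends. The *crack* between the pieces is the set of sites, of the color of $\xi^+$, with

$$u\in I,\qquad C_1D\le v-\xi^+(u)\le\min(\Delta(u),H)-C_1D,$$

where $C_1$ is a large absolute constant. The number of its sites is at least

$$\frac12\sum_{u\in I}\min(\Delta(u),H)-O(TD).\tag{6}$$

*Lemma 5:* Cracks consist of marks, and are pairwise disjoint.

*Proof:* For a site $(u,v)$ in a crack, take marks near $\zeta^-$ at $u$, and near $\xi^+$ at $u$ and $u\pm3H$. By (2) they occupy the four cones, so (M3) applies.

Cracks of one type are disjoint by Lemma 3(iii) and the definition of $I$. Suppose $(u,v)$ lies in the crack above $\xi^+$ and also in a crack of type $-$. Follow the face defining the second crack to height $v-4H$, and take a mark near that point. By (2), its first coordinate is within $3H$ of $u$. By (2) again, it lies between $2H-O(D)$ and $6H+O(D)$ below $\xi^+$. This contradicts Lemma 3(ii). □

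**Step 3: The weight of a stack.** Let $\Omega$ be the set of integer vectors $x_1<\dots<x_m$ whose coordinates have equal parity. Define an operator on $\ell^2(\Omega)$ by $K(x,y)=2^{-m}$ if all $|x_i-y_i|=1$, and $K(x,y)=0$ otherwise. Let $K_\ell$ be its restriction to vectors with all coordinates in $(0,\ell)$. For $1/2\le\lambda\le1$ and $|\theta|\le1/4$, put

$$V(x)=\frac1k\sum_{i=1}^{m-1}\big(\lambda+(-1)^i\theta\big)\min(x_{i+1}-x_i,H).$$

The parameter $\theta$ will distinguish red cracks from blue ones. The next bound has no first-order loss in $\theta$.

*Lemma 6:* For each $\eta>0$ there is $C_\eta$ such that

$$\ln\|Ke^{-V}\|\le-mk^{-2/3}\big[\mathcal E(\lambda)-\eta|\theta|-C_\eta\theta^2-o(1)\big].$$

*Proof: (a) Localization.* Let $R=2\lceil k^{1/3}\rceil$. For $\alpha\in\mathbf Z$, put $\chi_\alpha(s)=\cos(\pi(s-\alpha R)/(2R))$ when $|s-\alpha R|<R$, and zero otherwise. For integers $s$,

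$$\sum_\alpha\chi_\alpha(s)^2=1,\qquad\sum_\alpha\chi_\alpha(s)\chi_\alpha(s+1)=\cos\frac{\pi}{2R}.$$

Setting $f_{\alpha\beta}=\chi_\alpha(x_1)\chi_\beta(x_m)f$, we get $\sum\|f_{\alpha\beta}\|^2=\|f\|^2$ and

$$\cos^2\Big(\frac{\pi}{2R}\Big)\langle f',Ke^{-V}f\rangle=\sum_{\alpha,\beta}\langle f'_{\alpha\beta},Ke^{-V}f_{\alpha\beta}\rangle.$$

The cosine factor is $\exp(-o(mk^{-2/3}))$. By Cauchy–Schwarz and translation, it suffices to bound $\|K_\ell f\|/\|e^Vf\|$ for even $\ell$ and unit vectors $f$ supported on

$$0<x_1<2R,\qquad \ell-2R<x_m<\ell.$$

Since $K$ exchanges the two parities, we may assume that $f$ is supported on one. Write $\langle A\rangle=\langle f,Af\rangle$ and $\ell=mwk^{1/3}$. By Jensen's inequality, the logarithm of our ratio is at most $\ln\|K_\ell f\|-\langle V\rangle$.

*(b) Repulsion.* Let $\mathcal C$ be the set of residues of that parity modulo $\ell$, represented in $[0,\ell)$. Regard $f$ as a unit antisymmetric function on $\mathcal C^m$. Then $K_\ell f$ is a restriction of the function obtained by applying one simple random walk step in each coordinate. Indeed, such a step cannot reverse the order of two coordinates, and $f$ vanishes at ties and at the endpoints.

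Expand $f$ in normalized antisymmetrized products of the characters $e^{i\omega x}$, where $\omega\in(2\pi/\ell)\mathbf Z\cap(-\pi/2,\pi/2]$. The squared moduli of the coefficients define a random set $S$ of $m$ distinct frequencies, and

$$\|K_\ell f\|^2\le\mathbf E\prod_{\omega\in S}\cos^2\omega\le\mathbf E\exp\Big(-\sum_{\omega\in S}\omega^2\Big).$$

Let $\omega_0=\pi m/\ell$, let $F$ be the set of the $m$ frequencies with $|\omega|<\omega_0$, and put $\nu=|S\setminus F|=|F\setminus S|$. Outside $F$ we have $\omega^2-\omega_0^2\ge2\omega_0(|\omega|-\omega_0)$. There the smallest values of $|\omega|-\omega_0$ are $2\pi/\ell$ times $\frac12,\frac12,\frac32,\frac32,\dots$. Consequently,

$$\sum_{\omega\in S}\omega^2\ge\frac{\pi^2m(m^2-1)}{3\ell^2}+\frac{\pi^2m\nu^2}{\ell^2}.\tag{7}$$

Fix a small absolute $w_0>0$. If $w<w_0$, the first term of (7) gives the required bound. If $w>1/w_0$, the inequality $V\ge\min(\ell-4R,H)/(4k)$ gives it.

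We may thus assume $w_0\le w\le1/w_0$. Then $\ell<H$, and the last term of (7) is at most 1. Put $\delta=\mathbf E\nu/m$. Since $\mathbf Ee^{-Y}\le e^{-\mathbf EY/2}$ for $0\le Y\le1$, there is an absolute $c_3>0$ with

$$\ln\|K_\ell f\|\le-mk^{-2/3}\Big[\frac{\pi^2}{6w^2}+c_3\delta^2-o(1)\Big].\tag{8}$$

For $y\in\mathcal C$, let $\Pi_y(x)=(-1)^{Card\{i\,:\,x_i\le y\}}$, and let $\Pi$ be the average of the $\Pi_y$. The alternating sum of the gaps is $\ell\Pi+O(R)$, so

$$\langle V\rangle=mk^{-2/3}\big[\lambda w+\theta w\langle\Pi\rangle+o(1)\big].\tag{9}$$

We claim that, for every $\eta'>0$, there is $C'_{\eta'}$ with

$$|\langle\Pi\rangle|\le\eta'+C'_{\eta'}\delta+o(1).\tag{10}$$

The lemma follows from (8)–(10) by taking $\eta'=\eta w_0$ and minimizing over $\delta$.

*(c) Proof of (10).* Fix $\tau>0$. We first construct a unit $G\in L^2(\mathbf R)$, smooth and compactly supported away from 0, with two properties:

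- $G$ has at least $1-\tau$ of its spectral energy in $(-1,1)$.
- $\mathrm{sgn}\cdot G$ has at most $\tau$ of its spectral energy there.

Start with $G_\alpha(s)=(s-i)^{-1/2-\alpha}$, $\alpha>0$. It belongs to the Hardy space of the lower half-plane, so its spectrum is negative, and that of $\overline{G_\alpha}$ is positive. The ratio $\overline{G_\alpha}/G_\alpha$ tends to $1$ at $+\infty$ and to $-e^{-2\pi i\alpha}$ at $-\infty$, uniformly for $\alpha\le1$. As $\alpha\downarrow0$, the normalized energy of $G_\alpha$ leaves every bounded interval. Therefore

$$\|\mathrm{sgn}\cdot G_\alpha-\overline{G_\alpha}\|/\|G_\alpha\|\to0.$$

Take $\alpha$ small, and dilate so that nearly all the spectral energy lies in $(-2,0)$. Multiplying by $e^{is}$, normalizing, and approximating in $L^2$ gives $G$.

Let $\phi$ be the unit vector proportional to $G(\omega_0x)$, $x\in2\mathbf Z$, and let $\tilde\phi=\mathrm{sgn}\cdot\phi$. Their supports have radius at most $C_\tau\ell/m$. Denote their translates to $y\in\mathcal C$ by $\phi_y$ and $\tilde\phi_y$. By Cauchy–Schwarz, their Fourier coefficients on $\mathcal C$ have squared modulus at most $C_\tau/m$, after enlarging $C_\tau$. Since $\omega_0\to0$ and $m\to\infty$, Riemann sums show that their energies in $F$ are at least $1-2\tau$ and at most $2\tau$, respectively.

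For a unit vector $\psi$, let $\mathsf Q(\psi)$ be the sum, over the $m$ coordinates, of the projections onto $\psi$. On antisymmetric functions this is itself an orthogonal projection. Averaging over translations diagonalizes it in the Fourier basis, so

$$\operatorname*{avg}_y\,\langle\mathsf Q(\phi_y)\rangle=\mathbf E\sum_{\omega\in S}|\hat\phi(\omega)|^2\ge1-2\tau-C_\tau\delta.$$

In the same way, $\operatorname{avg}_y\langle\mathsf Q(\tilde\phi_y)\rangle\le2\tau+C_\tau\delta$.

The unitary $U=\Pi_y\Pi_{y'}$ acts in each coordinate as multiplication by one sign function. On the cycle, this function changes sign only just after $y$ and just after $y'$. For all but a fraction $o(1)$ of the pairs $(y,y')$, it sends $\phi_y$ to $\pm\tilde\phi_y$. For those pairs $\mathsf Q(\phi_y)U=U\mathsf Q(\tilde\phi_y)$, and so

$$|\langle f,Uf\rangle|\le\|(1-\mathsf Q(\phi_y))f\|+\|\mathsf Q(\tilde\phi_y)f\|.$$

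Averaging over the pairs gives

$$\langle\Pi\rangle^2\le\langle\Pi^2\rangle\le2(2\tau+C_\tau\delta)^{1/2}+o(1).$$

Choose $\tau$ small, and use $s^{1/4}\le h+s/h^3$ with $h>0$ small. This yields (10). □

**Step 4: Constructing images.** In this step only, consider $\mu=2k$ walks in place of $m$, and take $\ell=\mu\lceil2\kappa k^{1/3}\rceil$. The function $\det[\sin(\pi ix_l/\ell)]_{i,l=1}^{\mu}$ vanishes at ties and at the endpoints. It is nonzero elsewhere, being a constant times a product of sines times a Vandermonde determinant. It is therefore an eigenfunction of $K_\ell$, with eigenvalue

$$\rho=\prod_{i=1}^{\mu}\cos\frac{\pi i}{\ell}=\exp\Big(-(1+o(1))\frac{\pi^2\mu^3}{6\ell^2}\Big).$$

Hence there are at least $(2^\mu\rho)^{k^2}$ ordered systems $x(u)$, $0\le u\le k^2$. Subtracting 1 where necessary, we may assume $x_i(u)\equiv u\pmod2$. This loses at most a factor 2.

For each system, take the union of the $k$-squares whose lowest pixel $(u,v)$ satisfies

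$$0\le u\le k^2,\qquad x_{2i+1}(u)\le v-2ki\le x_{2i+2}(u)\quad\text{for some }0\le i<k.$$

The walks are 1-Lipschitz. So, for $0\le u\le k^2$, the $i$th band consists exactly of the pixels from height $x_{2i+1}(u)+2ki$ to height $x_{2i+2}(u)+2ki+2k-2$. Consecutive bands are separated by an uncovered pixel. Thus the image determines the system.

These images fit in a $(u,v)$-rectangle with even sides $k^2+O(k)$ and $\mu k+\ell+O(1)$. The number of its pixels is half the product of the sides. Since $n\ge k^3$, disjoint translates of it fill all but a fraction $O(1/k)$ of $B$. Choosing a system in each translate gives

$$\ln|\Psi(B)|\ge\frac{2n^2(1-O(1/k))}{k+\ell/\mu}\Big(\ln2+\frac{\ln\rho}{\mu}\Big)=\Lambda_0-\Lambda\big[\mathcal E(\ln2)+o(1)\big].\tag{11}$$

**Step 5: Comparison.** Fix $|t|\le1/4$. By (1),

$$e^{2tz/k}\le e^{\Lambda_0+o(\Lambda)}\,2^{-P}\exp\Big(-\frac2k\big[(\ln2-t)z+a\ln2\big]\Big).\tag{12}$$

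In a typical image, cut each chain of successors into stacks of $m$ pieces, leaving fewer than $m$ over. By Lemma 4, and because $mk^{-1/12}\to0$, there are $(1+o(1))g_0/m$ stacks. Bound $z$ and $a$ from below by the sizes (6) of the cracks within the stacks. Lemma 5 permits this, up to $O(kn)$ red marks outside $B$. These marks and the error terms in (6) change the exponent of (12) by $O(g_0)$.

Now sum (12) over typical images, as in Lemma 2. First fix $j$, the labels and the stacks. The stacks are specified by recording each piece's position in its stack and the offset to its successor, so there are still only $e^{O(g_0\ln k)}$ choices. The bad pieces contribute at most $e^{g_0}$. Each unstacked good piece contributes at most 1.

Within a stack, the weights $2^{-T}$ are those of $m$ independent simple random walks. Shift the walks by constants so that the $i$th gap is $\Delta_i+s_i$, where $s_i\in\{C_0D+1,C_0D+2\}$ makes the gap even. These constants are determined by $j$ and the labels. The shifted vector $x(u)$ stays in $\Omega$.

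The colors of the cracks alternate. So the stack carries a factor at most

$$\exp\Big(O(m)-\sum_{u\in I}V(x(u))\Big),\qquad\text{with }\lambda=\ln2-t/2,\quad\theta=\pm t/2.$$

Condition on the positions just before $I$, and drop all restrictions other than staying in $\Omega$. At most $(T+1)^m$ final positions are reachable. By Cauchy–Schwarz, the stack contributes at most

$$e^{O(m)}(T+1)^{m/2}\|Ke^{-V}\|^{|I|}.$$

Since $|I|=(1-o(1))T$ and $g_0Tk^{-2/3}=\Lambda$, Lemma 6 gives

$$\sum_{N\text{ typical}}e^{2tz/k}\le\exp\Big(\Lambda_0-\Lambda\big[\mathcal E(\ln2-t/2)-\eta|t|-C_\eta t^2-o(1)\big]\Big).\tag{13}$$

Taking $t=0$, and using (4) and (11), proves the entropy formula.

Next write $z=sn^2k^{-2/3}$, so that $2tz/k=\Lambda ts$. We have $\mathcal E(\ln2)-\mathcal E(\ln2-t/2)=\kappa t+O(t^2)$. Dividing (13) by $|\Psi(B)|$, and enlarging $C_\eta$, we obtain

$$\mathbf E\big[e^{\Lambda t(s-\kappa)};\,N\text{ typical}\big]\le\exp\big(\Lambda[\eta|t|+C_\eta t^2+o(1)]\big).$$

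Choose $\eta=\epsilon/4$ and $t=\pm t_0$, where $0<t_0\le1/4$ and $C_\eta t_0\le\epsilon/4$. Markov's inequality and (4) give the concentration bound.

Finally, consider the periodic model. Clearly $\Psi(B)\subseteq\Psi^{per}(B)$. Given $N\in\Psi^{per}(B)$, take the union in $\mathbf Z^2$ of the $k$-squares with southwest pixel in $B$ whose reductions lie in $N$. This injects $\Psi^{per}(B)$ into the confined model of side $n+k-1$. It changes the number of uncovered pixels by $O(kn)=o(n^2k^{-2/3})$. The sizes of the two confined models differ by a factor $e^{o(\Lambda)}$, so both assertions carry over. ■

We now return to filtering. Fix nonempty finite structural elements $W_1,\dots,W_L$. Let $X$ be uniform over the collection $\Phi(B)$ of unions of their translates in $B$. Let $Y_i=X\cup N_i$, where the $N_i$ are independent of each other and of $X$, and distributed as in Theorem 1. By [1, Theorem 1],

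$$\widehat X=\bigcup_{l=1}^L\Big(\big(\cap_{i=1}^MY_i\big)\circ W_l\Big)$$

is a MAP estimator, where $\circ$ denotes opening. It satisfies $X\subseteq\widehat X\subseteq X\cup\bigcap_iN_i$. Its per-pixel bias is $\beta_M=\mathbf E|\widehat X\setminus X|/n^2$, and its error probability $P_e=Pr(\widehat X\ne X)$ obeys $\beta_M\le P_e\le n^2\beta_M$.

*Theorem 2: (Rate of Consistency)* There is $c_W>0$, depending only on $W_1,\dots,W_L$, with the following property. For each $\epsilon>0$, all sufficiently large $k$, all $n\ge k^3$ and all $M\ge1$,

$$\beta_M\ge c_W\exp\big(-(\kappa+\epsilon)Mk^{-2/3}\big)$$

in both noise models. In the periodic model we also have

$$\beta_M\le\exp\big(-(\kappa-\epsilon)Mk^{-2/3}\big).$$

*Proof:* Put $q_x=Pr(x\notin N_1)$. By Theorem 1, the average of $q_x$ over $B$ is $q=(\kappa+o(1))k^{-2/3}$. In the periodic model every $q_x$ equals $q$, so $\beta_M\le(1-q)^M$.

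For the lower bound, call $x$ *pivotal* if $x\notin X$ and $X\cup\{x\}\in\Phi(B)$. A pivotal pixel covered by every $N_i$ belongs to $\widehat X\setminus X$. Let $d$ be the largest diameter of the $W_l$, and let $B'$ consist of the pixels farther than $2d$ from the border.

For $x\in B'$, modify any $X\in\Phi(B)$ as follows. First keep only the union of the translates of the $W_l$ contained in $X\setminus\{x\}$. Let $W$ be the translate of $W_1$ whose lexicographically first point is $x$. For each $y\in W\setminus\{x\}$, add the translate of $W_1$ whose first point is $y$. None of these contains $x$, and together they cover $W\setminus\{x\}$. Thus $x$ becomes pivotal.

Only pixels within $2d$ of $x$ have changed, so each resulting image has boundedly many preimages. Hence $x$ is pivotal with probability at least $2c_W$, for some $c_W>0$ depending only on the $W_l$. By independence and Jensen's inequality,

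$$\beta_M\ge\frac{2c_W}{n^2}\sum_{x\in B'}(1-q_x)^M\ge2c_W\frac{|B'|}{n^2}\Big(1-\frac{qn^2}{|B'|}\Big)^M.$$

Since $|B'|/n^2\to1$, the result follows. ■

*Remark:* A MAP estimator minimizes the error probability. The lower bound therefore applies to the error probability of *every* estimator.

Complementation gives the corresponding statement for dropouts. Here closing is the dual of opening within $B$, that is, $Y\bullet W=B\setminus((B\setminus Y)\circ W)$.

*Theorem 3:* Suppose $Y_i=X\cap N_i$, where the complements in $B$ of $X,N_1,\dots,N_M$ are distributed as in Theorem 2. Let

$$\widehat X=\bigcap_{l=1}^L\Big(\big(\cup_{i=1}^MY_i\big)\bullet W_l\Big).$$

Then the bounds of Theorem 2 hold for $\mathbf E|X\setminus\widehat X|/n^2$, under the same conditions.

## IV. Discussion

The exponent $2/3$ comes from a competition between two costs. Each step of a free staircase carries entropy $\ln2$. Keeping neighboring staircases from crossing, at mean gap $h$, costs about $\pi^2/(6h^2)$ per step. Allowing that gap reduces the number of staircases by a fraction about $h/k$. The total loss is smallest at $h=2\kappa k^{1/3}$. Red and blue cracks share this slack equally, which is the content of (10), and the red ones are the uncovered pixels.

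The results have two limitations. First, they are asymptotic, and we have not estimated how large $k$ must be. Second, in the confined model we control the average of the $q_x$, but not each of them. This is why the upper bound on the bias is proved only for periodic noise.

### A. Some Special Cases

- *A prescribed pixel error rate.* In periodic noise, the number of frames required for $\beta_M\le\alpha$ is
$$(\kappa^{-1}+o(1))\,k^{2/3}\big(\ln(1/\alpha)+O_W(1)\big),$$
uniformly in $n\ge k^3$. Here $\kappa^{-1}\approx1.19$. The cost grows as the cube root of the particle area.

- *Exact recovery.* In periodic noise, $(\kappa^{-1}+o(1))k^{2/3}\ln(n^2/\alpha)$ frames ensure $P_e\le\alpha$. By Theorem 1, the guarantee in [1] calls for $\exp((2\ln2+o(1))n^2/k)\ln(1/\alpha)$ frames.

## V. Conclusions

We have determined the asymptotic density, and the first two terms of the entropy, of a uniformly random image that is open with respect to a large square. Such an image leaves a fraction $(\kappa+o(1))k^{-2/3}$ of the lattice uncovered. This fraction limits the rate of consistency of the MAP filters of [1], and for periodic noise it is their rate.

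## References

[1] N.D. Sidiropoulos, J.S. Baras, and C.A. Berenstein, "Further results on MAP optimality and strong consistency of certain classes of morphological filters", *IEEE Trans. Image Processing*, vol. 5, no. 5, pp. 762–764, 1996. Also ISR T.R. 94-84.

[2] N.D. Sidiropoulos, D. Meleas, and T. Stragas, "MAP signal estimation in noisy sequences of morphologically smooth images", ISR T.R. 94-83, University of Maryland, 1994.

[3] J. Aaronson, D. Ellis, and I. Leader, "A note on transitive union-closed families", arXiv:2010.08795, 2020.

[4] Q. Wang, M. Gabbouj, and Y. Neuvo, "Root properties of morphological filters", *Signal Processing*, vol. 34, pp. 131–148, 1993.

[5] N. Alon, A. Granville, and A. Ubis, "The number of sumsets in a finite field", *Bull. London Math. Soc.*, vol. 42, pp. 784–794, 2010.

[6] S. Oh, "Maximal independent sets on a grid graph", arXiv:1709.03678, 2017.

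[7] G. Wang, A. Barg, and N. Kashyap, "The maximal hard-core model as a recoverable system: Gibbs measures and phase coexistence", arXiv:2510.19746, 2025.

[8] S. Karlin and J. McGregor, "Coincidence probabilities", *Pacific J. Math.*, vol. 9, pp. 1141–1164, 1959.

[9] V.L. Pokrovsky and A.L. Talapov, "Ground state, spectrum, and phase diagram of two-dimensional incommensurate crystals", *Phys. Rev. Lett.*, vol. 42, pp. 65–67, 1979.

[10] M.E. Fisher, "Walks, walls, wetting, and melting", *J. Statistical Physics*, vol. 34, pp. 667–729, 1984.

[11] D. Ioffe, Y. Velenik, and V. Wachtel, "Dyson Ferrari–Spohn diffusions and ordered walks under area tilts", arXiv:1601.04444, 2016.

[12] H.L. Cycon, R.G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*, Springer-Verlag, Berlin, 1987.
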